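# The Exact Error of Gauge-Norm Tensor Completion at High Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over a gauge ball, the scaled convex hull of the rank-1 sign tensors, completes a tensor of order $p$ and side $r$ from $n$ samples with mean squared error $O(\sqrt{pr/n})$. This paper determines how far that guarantee can be improved by computing what the estimator returns. We assume uniform sampling, bounded observations, a bounded radius, and $p\to\infty$. The side $r\ge2$ is arbitrary, and $n$ lies between a constant multiple of $d=p(r-1)+1$ and $re^{o(p/\ln p)}$.

Suppose the noise level $\sigma$ is bounded away from zero. Once $n/d$ exceeds an explicit constant, the estimator approaches the solution of a deterministic convex problem built from the binary entropy function. If $n/d\to\infty$ and the true tensor has bounded gauge norm, then every large enough radius soft-thresholds that tensor at level $\sigma\sqrt{2d\ln2/n}$, and no radius does better to leading order. For $n/d\to\infty$ we also show that the minimax risk over a ball of radius $\lambda$, with observations bounded by $b>\lambda$, is $(1+o(1))\,b\lambda\sqrt{2d\ln2/n}$, and that the estimator attains it. Without noise, stable recovery of a convex combination of a fixed number $k$ of random sign tensors has a sharp threshold $n=\alpha_kd$, with $\alpha_k$ explicit.

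## 1 Introduction

We consider tensors of order $p$ whose sides all have length $r\ge2$. An entry is written $\psi_x$, where $x\in\mathcal R=[r]^p$, and $\rho=pr$ is the sum of the dimensions. A *sign tensor* will mean a rank-1 tensor with entries $\pm1$. There are $2^d$ of them, where $d=\rho-p+1$.

Chen, Kudva, Dai, Aswani and Chen [3] complete a tensor from $n$ noisy entries by least squares over a multiple of the convex hull of the sign tensors. They solve this problem with an integer optimization oracle, and they bound its excess risk by a constant times $\sqrt{\rho/n}$. We ask whether another analysis, another radius or another estimator could do better. At high order these questions have exact answers.

### 1.1 Related Work

The norm in [3] is the atomic M-norm of Ghadermarzy, Plan and Yılmaz [10]. They proved an upper bound of order $\sqrt{pr/n}$ and a minimax lower bound of order $\sqrt{r/n}$. The guarantees in [3], and in the earlier nonnegative version [2], come from the theory of convex aggregation [11, 12]. While et al. [16] recently gave a deterministic error bound under a restricted stability condition. These results do not identify the leading constant or the error on a given tensor.

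Exact results for $\ell_1$ methods are known mainly for Gaussian designs. They include recovery thresholds [7, 13], the risk of the Lasso [1], and the risk of minimum-norm interpolation [15]. The minimax constant for $\ell_1$ balls in the Gaussian sequence model is due to Donoho and Johnstone [6], and our Theorem 3 has the same form. These analyses do not cover sampled entries of sign tensors, and the threshold we find differs from the Gaussian one.

The closest geometric antecedent is the work of Dyer, Füredi and McDiarmid [8]. They compared the hull of exponentially many *independent* sign vectors with a sublevel set of the entropy function $I$ used below. That sign tensors should behave like independent vectors at high order is the idea of Derrida's random energy model [5]. It also underlies the second moment analysis of low-density generator matrix codes [14]. We borrow three further tools: likelihood weights as in soft covering [4], Frieze's combination of a second moment bound with concentration [9], and the strong converse argument of channel coding [17].

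### 1.2 Contribution

All our results assume uniform sampling, bounded observations and radius, $p\to\infty$, $d=O(n)$, and $\ln(n/r)=o(p/\ln p)$. The first three also assume that the noise level $\sigma$ is bounded away from zero. Put $\kappa=d\ln2/n$.

1. Under a nondegeneracy condition, which holds whenever $\kappa$ is below an explicit constant, the estimator is within squared distance $o(\sqrt\kappa)$ of a deterministic tensor (Theorem 1). This is below the scale of the bound in [3].
2. If $\kappa\to0$ and the true tensor has bounded gauge norm, soft thresholding at level $\sigma\sqrt{2\kappa}$ gives the best error that any radius achieves, to leading order (Theorem 2). This is a lower bound for each individual tensor. It shows that squared error of order $\sqrt{\rho/n}$ already occurs at rank one (Corollary 1).
3. If $\kappa\to0$ and the radius is smaller than the bound on the observations, no estimator improves the worst-case error over the ball by a constant factor (Theorem 3).
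4. For noiseless mixtures of $k$ random sign tensors, modeled on the experiments in [3], we find the exact threshold for stable recovery when $k$ is fixed (Theorem 4).

Section 2 fixes notation, and Section 3 describes the gauge ball as seen on a random sample. Section 4 computes the estimator. Sections 5 and 6 treat the minimax risk and the recovery threshold, and Section 7 concludes.

### 1.3 Going from Independent Vertices to Sign Tensors

The sign tensors form a group, so their values on the sample are far from independent. Some of them are also strongly correlated with the true tensor. We show that only $2^{o(d)}$ vertices are noticeably correlated with any given function. These few have nearly the same statistics on the sample as on all of $\mathcal R$.

The remaining vertices can imitate, on the sample, any function of small enough entropy, including a function of the noise. Their average can do so while being nearly zero on $\mathcal R$ as a whole. To find the estimation error we must also show that *every* minimizer uses them in this way. The key point is that a vertex which fits the residual nearly optimally has used up all of its available entropy, so its other sample statistics are forced.

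## 2 Preliminaries

Let $\mathcal S$ be the set of sign tensors. It is closed under entrywise products, and $|\mathcal S|=2^d=e^{n\kappa}$. Put $\mathcal C_\lambda=\lambda\operatorname{conv}\mathcal S$. The gauge $\|\varphi\|_\pm=\inf\{\lambda:\varphi\in\mathcal C_\lambda\}$ is a norm, and it dominates the largest absolute entry [3].

The observations $(x\langle i\rangle,y\langle i\rangle)$, $i\in[n]$, are independent with law $P$. Under $P$, the index $x$ is uniform on $\mathcal R$ and $|y|\le b$. The true tensor is $\psi_x=\mathbb E[y\mid x]$, and $\sigma^2=\mathbb E(y-\psi_x)^2$.

We view a tensor as a function of $(x,y)$ that ignores $y$. Write $\mathbb E_n$ for the sample average, $\langle g,h\rangle=\mathbb E\,gh$, and $\langle g,h\rangle_n=\mathbb E_n\,gh$. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_n$. Thus $\|\widehat\psi-\psi\|^2$ is the mean squared error over all entries. For a deterministic radius $0<\lambda\le\Lambda$, the problem in [3] is

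$$\min\ \ell(\varphi):=\|y-\varphi\|_n^2\quad\text{s.t.}\quad\varphi\in\mathcal C_\lambda.\tag{1}$$

**Assumption 1 (High order).** *We have $p\to\infty$, $d=O(n)$ and $\ln(n/r)=o(p/\ln p)$. The constants $b$ and $\Lambda$ are fixed, while $r$, $P$ and $\lambda$ may vary with $p$.*

This assumption is in force throughout. Define

$$\varepsilon=r/n,\qquad\delta^2=\varepsilon\ln(1/\varepsilon)\ln p.$$

Since $\kappa\asymp p\varepsilon$, we have

$$\kappa=O(1),\qquad\varepsilon=o(\delta^2),\qquad\delta=o(\sqrt\kappa),\qquad r+\ln(1/\varepsilon)=o(n\delta^2).\tag{2}$$

A *solution* of (1) is any $\widehat\psi\in\mathcal C_\lambda$ whose loss is within $\delta$ of the minimum. *With high probability* (w.h.p.) means with probability $1-O(e^{-n\delta^2})$. Implied constants depend only on the constants in the assumptions, and $c$ denotes a positive constant that may change between occurrences.

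Call a deterministic family of uniformly bounded functions *small* if the logarithm of its size is $O(n\delta^2)$. The pairwise products of a small family form a small family. By Hoeffding's inequality and a union bound, w.h.p.

$$\mathbb E_n\,g=\mathbb E\,g+O(\delta)\quad\text{for all }g\text{ in a given small family}.\tag{3}$$

This extends to linear combinations whose coefficients have bounded absolute sum.

For $z\in[-1,1]$ let

$$I(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z).$$

This convex function satisfies

$$\tfrac12z^2\le I(z)\le\tfrac12z^2+z^4,\qquad vz\le I(z)+\ln\cosh v\quad(v\in\mathbb R).\tag{4}$$

The last inequality is an equality exactly when $z=\tanh v$. The *entropy body* is the following set of functions of $(x,y)$:

$$\mathcal Z=\{z:\ |z|\le1,\ \mathbb E\,I(z)\le\kappa\}.$$

Every $z\in\mathcal Z$ has $\|z\|^2\le2\kappa$.

## 3 The Gauge Ball on a Random Sample

### 3.1 Counting Correlated Vertices

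For a function $g$ with $\|g\|\le1$, let $\operatorname{List}(g)=\{s\in\mathcal S:|\langle g,s\rangle|>\varepsilon\}$. The following bound uses the Johnson argument from list decoding.

**Proposition 1.** *Uniformly in $g$, we have $|\operatorname{List}(g)|\le e^{O(n\delta^2)}$.*

*Proof.* Suppose the $i$-th factor of $u\in\mathcal S$ has $h_i\le r/2$ minority signs. Then

$$|\mathbb Eu|=\prod_i(1-2h_i/r)\le e^{-2\sum_ih_i/r}.$$

So $|\mathbb Eu|>\varepsilon^2/2$ forces $\sum_ih_i\le M:=\frac r2\ln(2/\varepsilon^2)$. For large $p$ we have $r\le M\le\rho$. The number of such $u$ is therefore at most $2(e\rho/M)^M\le2(ep)^M=e^{O(n\delta^2)}$.

Choose a maximal subset $\{s_1,\dots,s_m\}$ of $\operatorname{List}(g)$ whose pairwise inner products are at most $\varepsilon^2/2$ in absolute value. With suitable signs,

$$m^2\varepsilon^2\le\Big\|\sum_j\pm s_j\Big\|^2\le m+m^2\varepsilon^2/2.$$

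Hence $m\le2/\varepsilon^2$. By maximality, every member of the list equals $s_ju$ for some $j$ and some $u$ counted above. ∎

### 3.2 Tilting the Sample

Fix a deterministic function $z$ with $|z|<1$, and define

$$L(s)=\prod_{i=1}^n\big(1+z(x\langle i\rangle,y\langle i\rangle)\,s_{x\langle i\rangle}\big).$$

Let $\mathcal T\subset\mathcal S$ be a small set containing $\operatorname{List}(z)$ and $\operatorname{List}(z(1-z^2))$. Let $\mathcal N$ be the union of the lists of $1$, $z^2$, $1-z^2$ and $(1-z^2)^2$. A pair $s,s'\notin\mathcal T$ is *near* if $ss'\in\mathcal N$, and *far* otherwise.

For $s\notin\mathcal T$, let $P_s$ be the law proportional to $(1+zs)P$. For a far pair, let $P_{s,s'}$ be proportional to $(1+zs)(1+zs')P$. Both normalizing constants are $1+O(\varepsilon)$, and $n\varepsilon=r$. So every nonnegative function $\Phi$ of the sample satisfies

$$\mathbb E[L(s)\Phi]=e^{O(r)}\,\mathbb E_s\Phi,\qquad\mathbb E[L(s)L(s')\Phi]=e^{O(r)}\,\mathbb E_{s,s'}\Phi.\tag{5}$$

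On the right the sample is drawn from the tilted law, and the exponents may have either sign.

For bounded $g$, put

$$Y_{s,g}=\langle g,s-z\rangle_n-\langle g(1-z^2),s\rangle,\qquad Y_{s,s'}=\langle s-z,s'-z\rangle_n.$$

The identity $(1+zs)(s-z)=(1-z^2)s$ shows that these have mean $O(\varepsilon)$ under $P_s$ and $P_{s,s'}$, respectively. Each is an average of bounded independent variables. Hoeffding's inequality and (5) therefore give, for $s\notin\mathcal T$ and for far pairs,

$$\mathbb E\big[L(s)e^{cnY_{s,g}^2}\big]\le e^{O(r)},\qquad\mathbb E\big[L(s)L(s')e^{cnY_{s,s'}^2}\big]\le e^{O(r)}.\tag{6}$$

The next result shows that $L(s)$ cannot much exceed $e^{n\kappa}$, and that vertices close to this limit have predictable sample statistics.

**Proposition 2 (Entropy budget).** *Let $\mathcal G$ be a small family. For a large enough constant $C$, put*

$$\Delta(s)=\kappa+C\delta^2-\tfrac1n\ln L(s).$$

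*Then w.h.p. all $s,s'\notin\mathcal T$ and $g\in\mathcal G$ satisfy $\Delta(s)\ge0$ and*

$$\langle g,s-z\rangle_n=\langle g(1-z^2),s\rangle+O\big(\sqrt{\Delta(s)}\big),\tag{7}$$

$$\langle s-z,s'-z\rangle_n=\langle1-z^2,ss'\rangle+O\big(\sqrt{\Delta(s)}+\sqrt{\Delta(s')}+\delta\big).\tag{8}$$

*Proof.* Enlarge $\mathcal G$ to include $z$ and all $zu$ with $u\in\mathcal N$. Sum the first bound in (6) over $s$ and $g$, and apply Markov's inequality. W.h.p. every term satisfies

$$L(s)e^{cnY_{s,g}^2}\le e^{n\kappa+Cn\delta^2}.$$

This says that $cY_{s,g}^2\le\Delta(s)$, which proves $\Delta(s)\ge0$ and (7).

The second bound in (6) similarly gives $cY_{s,s'}^2\le\Delta(s)+\Delta(s')$ for all far pairs. These pairs have $|\langle1-z^2,ss'\rangle|\le\varepsilon$, so they satisfy (8).

For a near pair, let $u=ss'\in\mathcal N$. Pointwise,

$$(s-z)(s'-z)=u(1-z^2)-zu(s-z)-z(s-z).$$

By (3), the first term has sample average $\langle1-z^2,u\rangle+O(\delta)$. Apply (7) to the other two terms. The resulting main terms are $\langle z(1-z^2),s'\rangle$ and $\langle z(1-z^2),s\rangle$. Both are $O(\varepsilon)$ because $s,s'\notin\mathcal T$. ∎

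### 3.3 Tensors That Are Visible Only on the Sample

**Proposition 3.** *Let $z\in\mathcal Z$ and $g$ be deterministic, with $|g|\le1$. W.h.p. there is $\varphi\in\mathcal C_1$ such that*

$$\|\varphi-z\|_n^2+|\langle g,\varphi-z\rangle_n|+\|\varphi\|^2=O(\delta).\tag{9}$$

*Proof.* Let $\eta=\delta/\sqrt\kappa$. By (3) and $\|z\|^2\le2\kappa$, both $\eta^2\|z\|_n^2$ and $\eta\langle g,z\rangle_n$ are $O(\delta)$ w.h.p. We may therefore replace $z$ by $(1-\eta)z$. By convexity we then have $|z|<1$ and

$$\mathbb E\,I(z)\le\kappa-\gamma,\qquad\gamma:=\delta\sqrt\kappa.$$

Note that $\delta^2=o(\gamma)$. We will average the vertices with truncated weights $L(s)$, and then use concentration to raise the probability of success.

*First moment.* Write $(1+zs)\ln(1+zs)=I(z)+sJ(z)$, where

$$J(z)=\tfrac{1+z}2\ln(1+z)-\tfrac{1-z}2\ln(1-z)\in[-1,1].$$

Include the lists of $J(z)$ and $g(1-z^2)$ in $\mathcal T$. Call $s\notin\mathcal T$ *typical* if

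$$L(s)\le e^{n(\kappa-\gamma/2)}\quad\text{and}\quad|\langle g,s-z\rangle_n|\le\delta.$$

Under $P_s$, the variable $\ln(1+zs)$ has mean $\mathbb E\,I(z)+O(\varepsilon)$. Its second moment is $O(\kappa)$, because $(1+a)\ln^2(1+a)\le a^2$ for $a>-1$. The bounded variable $g(s-z)$ has mean $O(\varepsilon)$. By Chebyshev's inequality, $s$ is typical with probability $1-O(1/(n\delta^2))$ under the tilted law.

Set $W(s)=L(s)$ for typical $s$ and $W(s)=0$ otherwise. Let $X=2^{-d}\sum_sW(s)$. Since $|\mathcal T|=o(2^d)$, equation (5) gives $\mathbb EX\ge e^{-O(r)}$.

*Second moment.* The near pairs contribute to $\mathbb EX^2$ at most

$$4^{-d}\cdot2^d|\mathcal N|\cdot e^{n(\kappa-\gamma/2)}e^{O(r)}=e^{-n\gamma/2+O(n\delta^2)}\le e^{-n\delta^2}.$$

The far pairs contribute at most $e^{O(r)}$, by (5). The Paley–Zygmund inequality gives $\Pr(X\ge\mathbb EX/2)\ge e^{-O(r)}$.

Call a pair *bad* if it is near or if $|Y_{s,s'}|>\delta$. By the last display, (6) and (2), the bad pairs contribute at most $e^{-cn\delta^2}$ to $\mathbb EX^2$. By Markov's inequality, their contribution to $X^2$ exceeds $\delta(\mathbb EX)^2/4$ with probability at most $e^{-cn\delta^2+O(r)}/\delta$. By (2), this is negligible compared with the Paley–Zygmund bound.

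So with probability at least $e^{-O(r)}$, we have $X>0$, and two independent vertices drawn with weights $W$ form a bad pair with probability at most $\delta$. Let $\varphi$ be the $W$-weighted mean of the vertices. Expanding the squares as averages over pairs gives

$$\|\varphi-z\|_n^2\le5\delta,\qquad\|\varphi\|^2\le\varepsilon+\delta.$$

Typicality gives $|\langle g,\varphi-z\rangle_n|\le\delta$.

*Concentration.* Let $D$ be the minimum of the left side of (9) over $\mathcal C_1$. Changing one observation changes $D$ by $O(1/n)$. McDiarmid's inequality gives

$$\Pr(|D-\mathbb ED|\ge a)\le2e^{-cna^2}.$$

We have shown that $D=O(\delta)$ with probability at least $e^{-O(r)}$. Hence $\mathbb ED=O(\delta+\sqrt{r/n})=O(\delta)$. The same inequality now gives $D=O(\delta)$ w.h.p. ∎

## 4 Error of the Estimator

### 4.1 The Limit Problem

Proposition 3 suggests that the estimator may spend part of its radius on the entropy body. This leads to the deterministic problem

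$$V=\min\big\{\|y-\varphi-tz\|^2:\ 0\le t\le\lambda,\ \|\varphi\|_\pm\le\lambda-t,\ z\in\mathcal Z\big\}.\tag{10}$$

This is projection in $L^2(P)$ onto $\lambda\mathcal K$, where $\mathcal K=\operatorname{conv}(\mathcal C_1\cup\mathcal Z)$. The set $\mathcal K$ is convex and weakly compact, so the projection $f$ exists and is unique. Let $(\varphi^*,t^*,z^*)$ be optimal, so that $f=\varphi^*+t^*z^*$. The residual $w=y-f$ satisfies $|w|\le b+\Lambda$.

**Assumption 2 (Nondegeneracy).** *We have $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$, and the equation $\mathbb E\,I(\tanh\beta w)=\kappa$ has a root $0<\beta=O(\sqrt\kappa)$.*

**Proposition 4.** *Assumption 2 holds if $\sigma\ge\sigma_0$ and $\kappa\le\sigma_0^2/(16(b+\Lambda)^2)$.*

*Proof.* We have $\|w\|\ge\|y-\varphi^*\|-\Lambda\sqrt{2\kappa}\ge\sigma_0/2$. Put $\beta_1=4\sqrt\kappa/\sigma_0$, so that $|\beta_1w|\le1$. Since $I(\tanh v)\ge v^2/4$ on $[-1,1]$, we get $\mathbb E\,I(\tanh\beta_1w)\ge\kappa$. By continuity there is a root in $(0,\beta_1]$. ∎

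**Theorem 1 (Deterministic limit).** *Under Assumptions 1 and 2, the tensor $\varphi^*$ is unique. W.h.p. the optimal value of (1) is $V+O(\delta)$, and every solution satisfies*

$$\|\widehat\psi-\varphi^*\|^2=O(\kappa^{1/4}\delta^{1/2})=o(\sqrt\kappa).$$

*Proof.* *Optimality conditions.* Put $z=\tanh\beta w$. Since $I(\tanh v)\le v^2/2$ and $w$ is bounded, we have $\beta\asymp\sqrt\kappa$. Also $1-z^2\ge c$. By (4), $z$ is the unique maximizer of $\langle w,\cdot\rangle$ over $\mathcal Z$, and the maximum $G$ satisfies

$$\beta G=\kappa+\mathbb E\ln\cosh\beta w.\tag{11}$$

Let $H=\max_{g\in\mathcal K}\langle w,g\rangle\ge G>0$. The projection satisfies $\langle w,f\rangle=\lambda H$. It follows that

$$\langle w,\varphi^*\rangle=(\lambda-t^*)H,\qquad\text{and}\qquad t^*>0\ \Longrightarrow\ G=H\text{ and }z^*=z.\tag{12}$$

In all cases $f=\varphi^*+t^*z$, and so

$$y=\varphi^*_x+t^*z+\beta^{-1}\operatorname{artanh}z.$$

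For fixed $x$, this expresses $y$ as an $O(\kappa^{-1/2})$-Lipschitz function of $z$. Let $z^\perp=z-\mathbb E[z\mid x]$. Comparing conditional variances gives

$$\|z^\perp\|^2\ge c\kappa\sigma_0^2\ge c\|z\|^2>0.\tag{13}$$

Thus $f-tz$ is a function of $x$ alone for only one value of $t$. This proves that $\varphi^*$ is unique.

*The optimal value.* Apply Proposition 2 with this $z$ and with $\mathcal G=\mathcal T\cup\{z,f\}$. We have $\ln(1+zs)=\beta ws-\ln\cosh\beta w$. By (3), the sample average of $\ln\cosh\beta w$ is within $O(\beta^2\delta)$ of its mean. So (11) and (2) give

$$\Delta(s)=\beta\big(G-\langle w,s\rangle_n+O(\delta)\big)\qquad(s\notin\mathcal T).\tag{14}$$

Using $\Delta(s)\ge0$ outside $\mathcal T$ and (3) inside $\mathcal T$, we obtain

$$\langle w,s\rangle_n\le H+O(\delta)\qquad\text{for all }s\in\mathcal S.\tag{15}$$

Expand $y-\varphi=w+(f-\varphi)$ and apply (3) to $w^2$ and $wf$. Uniformly in $\varphi$,

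$$\ell(\varphi)=V+2\big(\lambda H-\langle w,\varphi\rangle_n\big)+\|f-\varphi\|_n^2+O(\delta).\tag{16}$$

By (15), this is at least $V-O(\delta)$ on $\mathcal C_\lambda$. Let $\varphi_z$ be the tensor given by Proposition 3 for $z$ and $g=w/(b+\Lambda)$. Then $\varphi^*+t^*\varphi_z$ lies in $\mathcal C_\lambda$ and has loss $V+O(\delta)$. This proves the claim about the value. It also shows that every solution satisfies

$$\lambda H-\langle w,\widehat\psi\rangle_n=O(\delta),\qquad\|f-\widehat\psi\|_n^2=O(\delta).\tag{17}$$

*From the sample to all entries.* Write $\widehat\psi=\sum_sa_ss$ with $a_s\ge0$ and $\sum_sa_s=\lambda$. Put

$$\chi=\sum_{s\notin\mathcal T}a_ss,\qquad t=\sum_{s\notin\mathcal T}a_s,\qquad h=\widehat\psi-\chi+tz-f.$$

By (14), (15), (17) and $G\le H$, we have $\sum_{s\notin\mathcal T}a_s\Delta(s)=O(\beta\delta)$. The Cauchy–Schwarz inequality then gives

$$\sum_{s\notin\mathcal T}a_s\sqrt{\Delta(s)}=O(\omega),\qquad\omega:=\sqrt{\beta\delta}.$$

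Note that $\delta=O(\omega)$.

The function $h$ is a combination of members of $\mathcal G$ whose coefficients have bounded absolute sum. Expand $\widehat\psi-f=h+(\chi-tz)$, and apply (3), (7) and (8) to the three resulting terms:

$$\begin{aligned}\|\widehat\psi-f\|_n^2&=\|h\|^2+2\langle h(1-z^2),\chi\rangle+\langle1-z^2,\chi^2\rangle+O(\omega)\\&\ge\mathbb E\big[(1-z^2)(h+\chi)^2\big]-O(\omega).\end{aligned}$$

Now $h+\chi=\widehat\psi-\varphi^*+(t-t^*)z$. By (17) and $1-z^2\ge c$,

$$\|\widehat\psi-\varphi^*+(t-t^*)z\|^2=O(\omega).$$

Projecting orthogonally to the functions of $x$ gives $(t-t^*)^2\|z^\perp\|^2=O(\omega)$. By (13), the same bound holds with $z$ in place of $z^\perp$. Hence $\|\widehat\psi-\varphi^*\|^2=O(\omega)$. ∎

**Remark 1.** Theorem 1 also applies to some problems outside the range of Proposition 4. Let $y\in\{\pm1\}$, $\sigma\ge\sigma_0$, $\lambda\le1$ and $\kappa\le\ln2-c$. Define $\zeta\in(0,1)$ by $I(\zeta)=\kappa$, and suppose $\max_s\langle\psi,s\rangle\le\zeta$. Then $f=\lambda\zeta y$ satisfies $\langle w,f\rangle=\lambda H$, so it is the projection. Assumption 2 holds with $\beta=\operatorname{artanh}\zeta/(1-\lambda\zeta)$. Thus $\varphi^*=0$, and the estimator tends to zero. For $\psi=\mu s$ with $\mu>0$, the condition reads $nI(\mu)\le d\ln2$. It says that the rate $\kappa$ is at least the capacity of the binary symmetric channel that produces $y$.

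### 4.2 Soft Thresholding

For $a\ge0$, let

$$\psi^a=\arg\min_\varphi\ \tfrac12\|\psi-\varphi\|^2+a\|\varphi\|_\pm.$$

When $r=2$, this is soft thresholding of the Walsh coefficients of $\psi$ at level $a$. In general, $\psi^a$ is characterized by the inequalities $\langle\psi-\psi^a,\varphi\rangle\le a\|\varphi\|_\pm$ for all $\varphi$, with equality at $\varphi=\psi^a$. Adding these conditions for two levels gives

$$\|\psi^a-\psi^{a'}\|^2\le(a-a')\big(\|\psi^{a'}\|_\pm-\|\psi^a\|_\pm\big)\le|a-a'|\,\|\psi\|_\pm.\tag{18}$$

The first inequality shows that $\|\psi^a\|_\pm$ is nonincreasing in $a$, which gives the second. Comparing objective values then shows that $\|\psi-\psi^a\|$ is nondecreasing. As for any proximal map, $\psi\mapsto\psi^a$ is nonexpansive.

**Theorem 2 (Error on each tensor).** *Under Assumption 1, suppose $\kappa\to0$, $\sigma\ge\sigma_0$ and $\|\psi\|_\pm\le\Lambda$. Put $\tau=\sigma\sqrt{2\kappa}$. W.h.p. every solution of (1) has the following properties.*

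*(a) For any radius $\lambda\le\Lambda$,*

$$\|\widehat\psi-\psi\|^2\ge\|\psi^\tau-\psi\|^2-o(\tau).$$

*(b) If $\lambda\ge\|\psi^\tau\|_\pm$, and in particular if $\lambda\ge\|\psi\|_\pm$, then $\|\widehat\psi-\psi^\tau\|^2=o(\tau)$ and*

$$\|\widehat\psi-\psi\|^2=\|\psi^\tau-\psi\|^2+o(\tau)\le\big(\|\psi\|_\pm+o(1)\big)\tau.$$

*Proof.* By Proposition 4 and Theorem 1, $\|\widehat\psi-\varphi^*\|=o(\sqrt\tau)$. By (18), $\|\psi-\psi^\tau\|^2\le\tau\|\psi\|_\pm$. It therefore suffices to compare $\varphi^*$ with $\psi^\tau$ up to an error $o(\sqrt\tau)$.

Since $|\beta w|=O(\sqrt\kappa)$, we have $z=\beta w(1+O(\kappa))$ pointwise. By (4), $\kappa=\frac12\beta^2\|w\|^2(1+O(\kappa))$. Hence

$$G=\sqrt{2\kappa}\,\|w\|\,(1+O(\kappa)).$$

As $\|w\|\ge\sigma-O(\sqrt\kappa)$, it follows that $H\ge G\ge(1-o(1))\tau$.

We have $\langle w,\varphi\rangle\le H\|\varphi\|_\pm$ for all tensors $\varphi$. By (12), equality holds at $\varphi^*$, and $\|\varphi^*\|_\pm=\lambda-t^*$. So $\varphi^*$ is the result of thresholding $\psi-t^*\mathbb E[z\mid x]$ at level $H$. Nonexpansiveness gives

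$$\|\varphi^*-\psi^H\|=O(\sqrt\kappa)=o(\sqrt\tau).$$

Monotonicity and (18) give $\|\psi-\psi^H\|\ge\|\psi-\psi^\tau\|-o(\sqrt\tau)$. This proves (a).

For (b), the tensor $\psi^\tau$ is feasible in (10) with $t=0$. Hence $\|w\|^2\le\sigma^2+O(\tau)$, and $G=(1+o(1))\tau$. If $t^*>0$ or $H\le\tau$, then $H=(1+o(1))\tau$, and (18) gives $\|\psi^H-\psi^\tau\|^2=o(\tau)$. Otherwise $t^*=0$ and $H>\tau$. In that case $\varphi^*=\psi^H$ has gauge norm $\lambda$, so

$$\|\psi^H-\psi^\tau\|^2\le(H-\tau)\big(\|\psi^\tau\|_\pm-\lambda\big)\le0.\qquad∎$$

The bound in [3] grows like $\max(b^2,\lambda^2)$. Part (b) shows that the leading error does not depend on the radius once the radius is large enough. The excess radius is spent on a tensor that is visible only on the sample.

**Corollary 1 (Rank one).** *Suppose Assumption 1 holds, $\kappa\to0$, and the noise is additive with a fixed bounded centered law of variance $\sigma^2>0$. Fix $0<\mu\le\Lambda$. There is a rank-1 tensor with entries in $\{0,\mu\}$ such that, for any radius $\lambda\le\Lambda$, w.h.p. every solution satisfies*

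$$\|\widehat\psi-\psi\|^2\ge(1-o(1))\|\psi\|^2\ge\big(\tfrac12-o(1)\big)\mu\sigma\sqrt{2\kappa}.$$

*Proof.* Start from $\mathcal R$ and delete indices one at a time, keeping each side nonempty. Each deletion at most halves the density, and $r^{-p}=o(\tau)$. We thus reach a product set of density $q\in[\tau/(2\mu),\tau/\mu]$.

Let $\psi$ be $\mu$ times its indicator. A $0$-$1$ vector is an average of two sign vectors, so $\|\psi\|_\pm\le\mu$. Moreover $\langle\psi,s\rangle\le\mu q\le\tau$ for all $s\in\mathcal S$, so $\psi^\tau=0$. Since $\|\psi\|^2=\mu^2q\ge\mu\tau/2$, Theorem 2(a) gives the result. ∎

**Remark 2.** Rank-1 tensors satisfy the regularity condition of [3]. So the order $\sqrt{\rho/n}$ in its rank-dependent bound on squared error cannot be improved for this estimator, even at rank one.

## 5 Minimax Lower Bound

We next allow arbitrary estimators. Fix $0<\lambda<b$ and $0<\sigma_0^2\le b^2-\lambda^2$. Let $\mathcal P$ be the class of laws with $x$ uniform, $|y|\le b$, $\|\psi\|_\pm\le\lambda$ and $\sigma\ge\sigma_0$.

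**Theorem 3 (Minimax constant).** *Under Assumption 1 with $\kappa\to0$,*

$$\inf_{\widetilde\psi}\ \sup_{P\in\mathcal P}\ \mathbb E\|\widetilde\psi-\psi\|^2=(1+o(1))\,b\lambda\sqrt{\frac{2d\ln2}{n}}.$$

*Any solution of (1) with radius $\lambda$ attains this risk.*

*Proof.* The upper bound follows from Theorem 2(b) and $\sigma\le b$. The exceptional event contributes $O(e^{-n\delta^2})=o(\sqrt\kappa)$.

For the lower bound, fix $\gamma\in(0,1)$. Put $a=(1-\gamma)b\sqrt{2\kappa}$ and $k=\lfloor\lambda/a\rfloor$. Draw $s_1,\dots,s_k$ independently and uniformly from $\mathcal S$. Let $\psi=a\sum_js_j$, and let $y\in\{\pm b\}$ have conditional mean $\psi_x$. This law belongs to $\mathcal P$, and $\mathbb E\|\psi\|^2=ka^2$.

Projecting an estimator onto $\mathcal C_\lambda$ cannot increase its error, so assume $\widetilde\psi\in\mathcal C_\lambda$. Let $\mathcal A=\operatorname{List}(\widetilde\psi/\lambda)$. Expanding the square gives

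$$\mathbb E\|\widetilde\psi-\psi\|^2\ge ka^2-2a\lambda\sum_j\big(\varepsilon+\Pr(s_j\in\mathcal A)\big).\tag{19}$$

We show that $\Pr(s_j\in\mathcal A)=o(a)$, uniformly in $j$.

Let $\psi'=\psi-as_j$. Each entry of $\psi'$ is a Rademacher sum, so $\mathbb E\|\psi'\|^4\le3k^2a^4=O(a^2)$. Thus $\|\psi'\|^2\le a^{1/4}$ except with probability $o(a)$. Condition on the other $k-1$ vertices, and assume that this bound holds.

Let $P'$ be the law with $y\in\{\pm b\}$ and mean $\psi'$. Given $s_j=s$, one observation has density $1+zs$ relative to $P'$, where

$$z=\frac{ay}{b^2+y\psi'_x},\qquad|z|=O(a),\qquad\mathbb E'[z\mid x]=0,\qquad\mathbb E'[z^2\mid x]=\frac{a^2}{b^2-(\psi'_x)^2}.$$

Under the law given $s_j=s$, the mean of $\ln(1+zs)$ is therefore

$$\tfrac12\mathbb E'z^2+O(a^3)=(1+o(1))\frac{a^2}{2b^2}\le(1-\gamma)\kappa.$$

By Hoeffding's inequality, the likelihood ratio of the sample exceeds $e^{(1-\gamma/2)n\kappa}$ with probability at most $e^{-cd}$. Changing measure on the complementary event and using Proposition 1 gives the conditional bound

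$$\Pr(s_j\in\mathcal A)\le e^{-cd}+2^{-d}e^{(1-\gamma/2)n\kappa}\,\mathbb E'|\mathcal A|\le e^{-cd}+2^{-\gamma d/2}e^{O(n\delta^2)}.$$

This is $o(a)$, because $n\delta^2=o(d)$ and $\ln(1/a)=o(p)$.

Since $\varepsilon=o(a)$ as well, the right side of (19) is $(1-o(1))ka^2=(1-o(1))\lambda a$. Letting $\gamma\to0$ completes the proof. ∎

## 6 Recovery Threshold without Noise

The experiments in [3] use convex combinations of random sign tensors. Fix an integer $k\ge1$ and weights $a_1,\dots,a_k>0$ with sum one. Draw $s_1,\dots,s_k$ independently and uniformly from $\mathcal S$. Set $\psi=\sum_ja_js_j$, $y=\psi_x$ and $\lambda=1$.

Let $\bar\xi$ be the average of $k$ independent uniform signs $\xi_1,\dots,\xi_k$, and define

$$\alpha_k=\frac{\ln2}{\mathbb E\,I(\bar\xi)}.$$

For example, $\alpha_1=1$, $\alpha_2=2$, $\alpha_3\approx3.21$ and $\alpha_{10}\approx13.07$.

**Theorem 4 (Stable recovery).** *Let $p\to\infty$ and $n/d\to\alpha\in(0,\infty)$, with $r\ge2$ arbitrary. The following hold with probability tending to one.*

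*(a) If $\alpha>\alpha_k$, then for a constant $C$ and all $\varphi\in\mathcal C_1$,*

$$\|\varphi-\psi\|\le C\|\varphi-\psi\|_n+o(1).$$

*In particular, every solution of (1) has error $o(1)$.*

*(b) If $\alpha<\alpha_k$, then some $\varphi\in\mathcal C_1$ satisfies*

$$\|\varphi-\psi\|_n^2=o(1),\qquad\|\varphi-\psi\|^2=k\min_ja_j^2+o(1).$$

*When the weights are equal, this tensor has $\|\varphi\|=o(1)$.*

*Proof.* Assumption 1 holds, with $\kappa\to\ln2/\alpha$ and $\delta\to0$. For $A\subseteq[k]$, put $s_A=\prod_{j\in A}s_j$.

*Generic position.* If $A\ne\emptyset$, the factors of $s_A$ are independent uniform sign vectors. Their coordinate means $m_i$ satisfy $\mathbb E|m_i|\le2^{-1/2}$. So with probability tending to one, $\sum_i(1-|m_i|)\ge p/4$ for every such $A$. Condition on vertices with this property. Then $|\mathbb Es_A|\le e^{-p/4}$, so the law of $(s_1,\dots,s_k)$ evaluated at a uniform index tends to the uniform law on $\{\pm1\}^k$.

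Fix $s\in\mathcal S$ and $A\ne A'$. In mode $i$, let $m_i'$, $m_i''$ and $m_i$ be the means of the factors of $ss_A$, $ss_{A'}$ and $s_As_{A'}$. Any two signs $u,u'$ satisfy $u+u'\le1+uu'$. Averaging this with suitable global signs gives $|m_i'|+|m_i''|\le1+|m_i|$. Therefore

$$|\langle s,s_A\rangle\langle s,s_{A'}\rangle|\le\prod_i\Big(\frac{1+|m_i|}2\Big)^2\le e^{-\sum_i(1-|m_i|)}\le e^{-p/4}.$$

So at most one $A$ has $|\langle s,s_A\rangle|>e^{-p/8}$. Uniformly in $s$,

$$\sum_A|\langle s,s_A\rangle|\le1+o(1).\tag{20}$$

Put $\bar\psi=\frac1k\sum_js_j$. Then $\|\bar\psi\|^2\to1/k$ and $\mathbb E\,I(\bar\psi)\to\ln2/\alpha_k$.

*Part (b).* For large $p$ we have $\bar\psi\in\mathcal Z$. Proposition 3 gives $\varphi_0\in\mathcal C_1$ with $\|\varphi_0-\bar\psi\|_n\to0$ and $\|\varphi_0\|\to0$. With $a=\min_ja_j$, take

$$\varphi=\sum_j(a_j-a)s_j+ka\varphi_0\in\mathcal C_1.$$

Then $\varphi-\psi=ka(\varphi_0-\bar\psi)$, which gives both estimates. For equal weights, $\varphi=\varphi_0$.

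*Part (a).* Choose $\theta\in(0,1)$ with $\mathbb E\,I(\theta\bar\xi)>\ln2/\alpha$. Expand

$$F(\xi):=\operatorname{artanh}(\theta\bar\xi)=\sum_A\widehat F(A)\prod_{j\in A}\xi_j.$$

Since $F$ is odd, $\widehat F(\emptyset)=0$. By symmetry, all singleton coefficients equal $m:=\mathbb E[F\bar\xi]>0$. For $j\in A$, the coefficient $\widehat F(A)$ is the mean of the discrete derivative of $F$ in coordinate $j$, multiplied by a product of other signs. That derivative is nonnegative and has mean $m$. Hence $|\widehat F(A)|\le m$.

Let $v=F(s_1,\dots,s_k)$ and $z=\tanh v$. By (20), $\langle v,s\rangle\le m+o(1)$ for all $s\in\mathcal S$. Also $\langle v,\psi\rangle=m+o(1)$. Take $\mathcal T$ as in Section 3.2 for this $z$. By (3),

$$\langle v,\psi\rangle_n=m+o(1),\qquad\langle v,s\rangle_n\le m+o(1)\quad(s\in\mathcal T).$$

For $s\notin\mathcal T$, the bound $\Delta(s)\ge0$ and the equality case of (4) give

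$$\langle v,s\rangle_n\le\kappa+\mathbb E\ln\cosh F+o(1)=\kappa+\theta m-\mathbb E\,I(\theta\bar\xi)+o(1)\le m-c.$$

Write any $\varphi\in\mathcal C_1$ as a convex combination of vertices. Let $t$ be the weight outside $\mathcal T$, and let $\varphi_1$ be the part of the sum inside $\mathcal T$. The last two displays give $\langle v,\psi-\varphi\rangle_n\ge ct-o(1)$. Since $v$ is bounded,

$$t=O(\|\varphi-\psi\|_n)+o(1).$$

Apply (3) to the pairwise products of $\mathcal T\cup\{\psi\}$. This gives $\|\varphi_1-\psi\|\le\|\varphi_1-\psi\|_n+o(1)$. The entries of $\varphi-\varphi_1$ are at most $t$ in absolute value, so

$$\|\varphi-\psi\|\le\|\varphi-\psi\|_n+2t+o(1).\qquad∎$$

**Remark 3.** For Gaussian measurements, the familiar threshold is $2k$ times the logarithm of the number of atoms [7, 13]. Here that would be $(2k\ln2)\,d$. By (4), $\alpha_k<2k\ln2$ for every $k$, and the ratio tends to one as $k\to\infty$. For $r=2$, Theorem 4 concerns $\ell_1$-constrained recovery from randomly sampled rows of the Walsh–Hadamard matrix.

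**Remark 4.** Part (b) concerns tensors of vanishing training loss. It does not assert that the exact minimizer is nonunique. The true tensor is always an exact minimizer in this model.

## 7 Conclusion

At high order and under uniform sampling, gauge-norm least squares acts on the sample like projection onto the hull of the gauge ball and an entropy body. With noise and $n/\rho\to\infty$, this gives its leading error on each tensor of bounded gauge norm. The rate in [3] is then attained at rank one, and in the setting of Theorem 3 the estimator has the optimal constant over the ball. Without noise, the same analysis gives a sharp threshold for stable recovery.

The results are asymptotic in $p$. Their relative errors are governed by $\delta/\sqrt\kappa\asymp\sqrt{\ln(n/r)\ln p/p}$, which decays slowly, so they give no numerical guarantee at the small orders used in the experiments of [3]. Exact constants at fixed order, and under nonuniform sampling, are not determined here.

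## References

1. Bayati, M., Montanari, A.: The LASSO risk for Gaussian matrices. IEEE Transactions on Information Theory 58(4), 1997–2017 (2012)
2. Bugg, C., Chen, C., Aswani, A.: Nonnegative tensor completion via integer optimization. Advances in Neural Information Processing Systems 35, 10008–10020 (2022)
3. Chen, X., Kudva, S., Dai, Y., Aswani, A., Chen, C.: Tensor completion via integer optimization. arXiv:2402.05141 (2024)
4. Cuff, P.: Distributed channel synthesis. IEEE Transactions on Information Theory 59(11), 7071–7096 (2013)
5. Derrida, B.: Random-energy model: An exactly solvable model of disordered systems. Physical Review B 24(5), 2613–2626 (1981)
6. Donoho, D.L., Johnstone, I.M.: Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probability Theory and Related Fields 99, 277–303 (1994)
7. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. Journal of the American Mathematical Society 22(1), 1–53 (2009)
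8. Dyer, M.E., Füredi, Z., McDiarmid, C.: Volumes spanned by random points in the hypercube. Random Structures & Algorithms 3(1), 91–106 (1992)
9. Frieze, A.M.: On the independence number of random graphs. Discrete Mathematics 81(2), 171–175 (1990)
10. Ghadermarzy, N., Plan, Y., Yılmaz, Ö.: Near-optimal sample complexity for convex tensor completion. Information and Inference 8(3), 577–619 (2019)
11. Lecué, G.: Empirical risk minimization is optimal for the convex aggregation problem. Bernoulli 19(5B), 2153–2166 (2013)
12. Tsybakov, A.B.: Optimal rates of aggregation. In: Learning Theory and Kernel Machines, pp. 303–313. Springer (2003)
13. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Transactions on Information Theory 55(5), 2183–2202 (2009)
14. Wainwright, M.J., Maneva, E., Martinian, E.: Lossy source compression using low-density generator matrix codes: Analysis and algorithms. IEEE Transactions on Information Theory 56(3), 1351–1368 (2010)
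15. Wang, G., Donhauser, K., Yang, F.: Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In: International Conference on Artificial Intelligence and Statistics (2022). arXiv:2111.05987
16. While, A., Aswani, A., Chen, C., Caballero, W.N.: Physics-informed tensor completion with application to distribution system state estimation. arXiv:2607.02688 (2026)
17. Wolfowitz, J.: The coding of messages subject to chance errors. Illinois Journal of Mathematics 1(4), 591–606 (1957)
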